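# Misspecified Score-Driven Models for Expected Shortfall and Value-at-Risk: Cube-Root Limits and a Return to Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patton, Ziegel and Chen (2017) estimate dynamic models for Expected Shortfall (ES) and Value-at-Risk (VaR) by minimizing a joint loss. They prove root-$T$ asymptotic normality when the model is correct and twice differentiable in its parameters. Their own score-driven models are discontinuous in the parameters, because each update uses the indicator of a VaR violation. We derive the limit distribution of their estimator without continuity and without correct specification. At rate $T^{1/3}$, it converges to the minimizer of a Gaussian process with quadratic drift and explicit covariance. For their one-factor model this limit is non-degenerate, so root-$T$ confidence sets have limiting coverage zero. One Newton step on a smoothed objective restores asymptotic normality, at a rate arbitrarily close to $T^{1/2}$ for sufficiently smooth data. The step has no first-order cost in the regular case and yields a simple $t$-statistic.

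**Keywords:** Tail risk, generalized autoregressive score, misspecification, cube-root asymptotics.

**J.E.L. codes:** C13, C22, C58, G17.

## 1 Introduction

A bank that reports tail risk needs a forecasting model, and needs to know how precisely that model has been estimated. Let a return $Y_t$ have continuous distribution $F_t$ given the past $\mathcal F_{t-1}$, and fix $\alpha\in(0,1/2)$. The quantities to be forecast are

$$\mathrm{VaR}_t=F_t^{-1}(\alpha),\qquad \mathrm{ES}_t=E[Y_t\mid Y_t\le \mathrm{VaR}_t,\mathcal F_{t-1}].$$

Fissler and Ziegel (2016) characterized the losses whose expectation this pair minimizes. Patton, Ziegel and Chen (2017), henceforth PZC, used one of them to estimate dynamic models. Their main result, Theorem 2, states that the estimator is root-$T$ asymptotically normal. It requires the model to be correct and the forecasts to be twice continuously differentiable in the parameters.

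The generalized autoregressive score (GAS) models proposed by PZC violate the second requirement. An arbitrarily small change in a parameter can switch a VaR violation on or off, and the switch alters later forecasts and later violations. The first requirement is also doubtful. If the true VaR responds continuously to the latest return, a recursion that jumps can only approximate it.

We remove both requirements, and obtain three results.

First, we find the limit law of the PZC estimator for a general class of recursions with jumps (Theorem 2). The error is of order $T^{-1/3}$. The noise in the limit comes from returns that fall almost exactly on the VaR forecast, and its size is set by the total effect of one switched violation on all later losses.

Second, we recover the conclusion of PZC's theorem for a one-step modification of their estimator (Theorem 3). The same statement covers recursions with and without jumps. In the regular case the limit law is the one PZC found. With jumps, the rate can be made arbitrarily close to $T^{1/2}$ if the expected loss is smooth enough. Theorem 4 gives confidence intervals that do not require knowing which case applies.

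Third, we verify the conditions for the one-factor GAS model (Propositions 1 and 2). We prove that its expected loss is smooth although its sample loss is discontinuous. We also give a data generating process for which all our assumptions hold, including those on the pseudo-true parameter.

Later work has refined PZC's theory for smooth models. Dimitriadis, Fissler and Ziegel (2022) study efficiency, and Cai, Tan and He (2026) analyze two-step estimators of autoregressive models. Misspecification is allowed by Bayer and Dimitriadis (2022) in linear regressions, and by Livieri and Palmari (2026) for filters with a twice differentiable objective. For quantile filters driven by violation indicators, Catania and Luati (2023) prove consistency. We know of no limit distribution for a misspecified filter of this kind.

Cube-root limits are due to Kim and Pollard (1990), and Seo and Otsu (2018) extend them to mixing data. They are known to arise in misspecified threshold and break models; see Bühlmann and Yu (2002), Banerjee and McKeague (2007), Koo and Seo (2015) and Yu (2019). There the threshold is applied to an observed variable. Here it is a latent state that depends on every earlier indicator, so neither those results nor the contraction arguments of Straumann and Mikosch (2006) apply directly. The new ingredients are a stability bound that survives this feedback (Lemma 1), the resulting covariance formula (Lemma 3), and the smoothness of the expected loss.

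Several devices are borrowed. Smoothing to escape the cube-root rate goes back to Horowitz (1992), and Jun, Pinkse and Wan (2015) smooth over the parameter space, as we do. The batch $t$-statistic follows Ibragimov and Müller (2010). The change of variables in Appendix B is a form of the "push-out" method of Rubinstein (1992).

Section 2 describes the models and Section 3 gives the asymptotic theory. Section 4 applies it to the one-factor GAS model, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Dynamic models with jumps

### 2.1 The loss function and the recursion

For forecasts $v$ of VaR and $e<0$ of ES, PZC's loss is

$$L_{FZ0}(y,v,e)=-\frac{1}{\alpha e}\mathbf 1\{y\le v\}(v-y)+\frac ve+\log(-e)-1 .$$

We consider forecasts $v_t=v(z_t)$ and $e_t=e(z_t;\theta)$ driven by a state $z_t\in\mathcal Z\subset\mathbb R^d$, with $\theta\in\Theta\subset\mathbb R^p$ and

$$z_{t+1}=\Psi_{I_t}(z_t,Y_t;\theta),\qquad I_t=\mathbf 1\{Y_t\le v(z_t)\}. \tag{1}$$

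The branches $\Psi_0$ and $\Psi_1$ are smooth, but need not agree at $y=v(z)$. The filter starts from a fixed state, which we take as the origin of $\mathcal Z$. Put $\ell(y,z;\theta)=L_{FZ0}(y,v(z),e(z;\theta))$, and let $\ell_t^s(\theta)$ be the loss at date $t$ of the filter started at date $s\le t$.

### 2.2 Examples

PZC's one-factor GAS model, which builds on Creal, Koopman and Lucas (2013), can be written as

$$v_t=-\exp(x_t),\qquad e_t=c\,v_t,\qquad x_{t+1}=\mu+\beta(x_t-\mu)+gR_tI_t,\qquad R_t=Y_t/v_t . \tag{2}$$

Their parameters $(\beta,\gamma,a,b)$ give $\mu=\log(-a)+\gamma/(1-\beta)$, $c=b/a$ and $g=-\gamma/(\alpha c)$. We use $\theta=(\mu,\beta,g,c)$. The state jumps by $g$ as $Y_t$ crosses $v_t$.

Their two-factor model has state $(v_t,e_t)$ and two affine branches. It satisfies Assumption 2 below on any compact convex parameter set for which, for some $\epsilon>0$, a closed convex subset of $\{e\le v\le-\epsilon\}$ is invariant and both slope matrices are contractions in a common norm. Recursions without an indicator have $\Psi_0=\Psi_1$.

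## 3 Estimation without continuity or correct specification

Let $L_T(\theta)=T^{-1}\sum_{t=1}^T\ell_t^1(\theta)$. Its infimum need not be attained, so we let $\hat\theta_T$ be any estimator with

$$L_T(\hat\theta_T)\le\inf_{\theta\in\Theta}L_T(\theta)+o_p(T^{-2/3}).$$

Fix constants $K\ge1$, $\epsilon>0$ and $\rho\in(0,1)$, and put $B(y)=K(1+|y|)$. Parameters carry the Euclidean norm, and states may carry any norm.

**Assumption 1.** (A) $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary and absolutely regular, with geometrically decaying coefficients.

(B) Given $\mathcal F_{t-1}=\sigma(Y_{t-1},Y_{t-2},\dots)$, the return has density $f_t(y)=f(y\mid Y_{t-1},Y_{t-2},\dots)$. The function $f$ is measurable and continuous in each argument separately. For every past $\mathbf y$,
$$f(y\mid\mathbf y)\le K(1+|y|)^{-5-\epsilon},\qquad \int_0^\infty f(y\mid \mathbf y)\,dy\ge\epsilon .$$

**Assumption 2.** (A) $\Theta$ is compact and convex. $\mathcal Z$ is closed, convex and invariant under (1). The function $v$ is negative and continuously differentiable, with $|\nabla v|\le K(1+|v|)$. Also $e<0$, $|\ell(y,0;\theta)|\le B(y)$, and
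$$|\ell(y,z;\theta)-\ell(y,z';\theta')|\le B(y)(|z-z'|+|\theta-\theta'|).$$

(B) Each $\Psi_i:\mathcal Z\times\mathbb R\times\Theta\to\mathbb R^d$ is continuous, and continuously differentiable in $(z,\theta)$. For a measurable function $\Lambda$,
$$\|\partial_z\Psi_i\|\le\Lambda(y),\qquad \|\partial_\theta\Psi_i\|\le B(y)(1+|z|),\qquad|\Psi_i(0,y;\theta)|\le B(y).$$
Moreover $|\Psi_1-\Psi_0|\le B(y)$ when $y=v(z)$.

(C) $\int\Lambda(y)^4f(y\mid\mathbf y)\,dy\le\rho^4$ for every past, and $\Lambda(y)\le\rho$ for $y>0$.

The tail bound is a uniform version of PZC's condition of slightly more than four moments. It holds, for instance, for Student $t$ innovations with more than four degrees of freedom and volatility bounded above and away from zero. Contraction is required only within each branch, and only on average. The jump need not be small.

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2, for each $\theta$ the filter converges almost surely to a stationary solution $z_t(\theta)$ of (1) as its starting date recedes. Let $\ell_t(\theta)$ be the loss of this solution. Then $M(\theta)=E\ell_0(\theta)$ is Lipschitz and $\sup_\Theta|L_T-M|\to_p0$. If $M$ has a unique minimizer $\theta^*$, then $\hat\theta_T\to_p\theta^*$.*

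The pseudo-true value $\theta^*$ gives the best forecasts available within the model. The next assumption plays the role of PZC's identification and rank conditions.

**Assumption 3.** $M$ has a unique minimizer $\theta^*$, which is interior to $\Theta$. For a positive definite matrix $D$,
$$M(\theta^*+h)=M(\theta^*)+\tfrac12h^\top Dh+o(|h|^2).$$

To describe the limit, let $z_t$, $v_t$ and $I_t$ refer to the stationary filter at $\theta^*$. Let $\dot z_t$ be the stationary solution of
$$\dot z_{t+1}=\partial_z\Psi_{I_t}\,\dot z_t+\partial_\theta\Psi_{I_t},$$
and put $\dot v_t=\dot z_t^\top\nabla v(z_t)$. This is the gradient of the VaR forecast with the violations held fixed.

Now, given $\mathcal F_{-1}$, set $Y_0=v_0$ and draw $Y_1,Y_2,\dots$ from $f$. Write $\tilde E$ for expectation over these draws. Run two filters at $\theta^*$ from $z_1^{(i)}=\Psi_i(z_0,v_0;\theta^*)$, $i=0,1$. One treats the tie at date 0 as a violation and the other does not. Define

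$$J=\sum_{t\ge1}\big\{\ell(Y_t,z_t^{(1)};\theta^*)-\ell(Y_t,z_t^{(0)};\theta^*)\big\},\qquad \Omega=f_0(v_0)\,\tilde E[J^2],\qquad \Gamma(h)=E\big[\Omega\,|\dot v_0^\top h|\big]. \tag{3}$$

The proof of Lemma 3 shows that these quantities are finite. Let $W$ be the centred Gaussian process on $\mathbb R^p$ with continuous paths, $W(0)=0$ and $E\{W(h)-W(h')\}^2=\Gamma(h-h')$.

**Theorem 2 (Limit distribution).** *Under Assumptions 1–3, the process $Z(h)=\frac12h^\top Dh+W(h)$ almost surely has a unique minimizer $\hat h$, and*

$$T^{1/3}(\hat\theta_T-\theta^*)\to_d\hat h .$$

*If $\Gamma$ is not identically zero, then $\hat h\ne0$ almost surely.*

In the latter case $\sqrt T|\hat\theta_T-\theta^*|\to\infty$ in probability. Any confidence set that contains $\hat\theta_T$ and has diameter $O_p(T^{-1/2})$ then has coverage tending to zero. So the conclusion of PZC's Theorem 2 is false in this setting, and recovering it requires a change of estimator.

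**Assumption 4.** For an integer $q\ge4$, $M$ has $q+1$ continuous derivatives near $\theta^*$. The kernel $\varphi$ is twice continuously differentiable, spherically symmetric and supported in the unit ball of $\mathbb R^p$. It integrates to one, and its moments of orders $1,\dots,q-1$ vanish. The bandwidth is $b_T=T^{-a}$ with $1/(2q)<a<1/6$.

Define

$$\tilde L_T(\theta)=\int L_T(\theta+b_Tu)\varphi(u)\,du,\qquad \hat D_T=\nabla^2\tilde L_T(\hat\theta_T),\qquad \tilde\theta_T=\hat\theta_T-\hat D_T^{-1}\nabla\tilde L_T(\hat\theta_T).$$

The derivatives fall on $\varphi$, so the filter is never differentiated. The estimator is well defined with probability tending to one, and otherwise we set it to $\hat\theta_T$. Put $A_T=\mathrm{Var}\{\sqrt T\,\nabla\tilde L_T(\theta^*)\}$, and let $\varphi_1$ be the one-dimensional marginal of $\varphi$.

**Theorem 3 (Asymptotic normality).** *Let Assumptions 1–4 hold.*

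*(i) If the eigenvalues of $A_T$ are bounded away from zero, then*
$$\sqrt T\,A_T^{-1/2}D(\tilde\theta_T-\theta^*)\to_dN(0,I).$$

*(ii) Whether or not they are, $b_TA_T\to A^*=\big(\int\varphi_1^2\big)\,E\big[\Omega\,\dot v_0\dot v_0^\top/|\dot v_0|\big]$, with $0/0=0$, and*
$$T^{(1-a)/2}(\tilde\theta_T-\theta^*)\to_dN(0,D^{-1}A^*D^{-1}).$$

*(iii) Suppose that $\|\ell_t(\theta^*+h)-\ell_t(\theta^*)-h^\top\dot\ell_t\|_{L^2}=O(|h|^{1+\eta})$ for some $\eta>0$ and a stationary, square-integrable martingale difference sequence $\dot\ell_t$. Then $A_T\to A=E[\dot\ell_0\dot\ell_0^\top]$ and*
$$\sqrt T(\tilde\theta_T-\theta^*)\to_dN(0,D^{-1}AD^{-1}).$$

Part (i) has the form of PZC's Theorem 2. Part (iii) describes the smooth, correctly specified case, where $D$ and $A$ are the two matrices in their covariance formula. In part (ii), $a$ may be arbitrarily small when $M$ is infinitely differentiable.

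For inference, fix $m\ge2$, take $T$ to be a multiple of $m$, and divide the sample into $m$ consecutive batches of equal length. Let $\tilde L_{T,j}$ be the smoothed average of $\ell_t^1$ over batch $j$, and set
$$\tilde\theta_{T,j}=\hat\theta_T-\hat D_T^{-1}\nabla\tilde L_{T,j}(\hat\theta_T).$$
These estimates average to $\tilde\theta_T$ and need no further optimization.

**Theorem 4 (Inference).** *Let Assumptions 1–4 hold, and let $w\in\mathbb R^p$ satisfy $\liminf_T w^\top D^{-1}A_TD^{-1}w>0$. Then*

$$\frac{\sqrt{m(m-1)}\;w^\top(\tilde\theta_T-\theta^*)}{\big\{\sum_{j=1}^m[w^\top(\tilde\theta_{T,j}-\tilde\theta_T)]^2\big\}^{1/2}}\to_dt_{m-1}.$$

## 4 The one-factor GAS model

In model (2), let
$$\Theta=[\underline\mu,\bar\mu]\times[\underline\beta,\bar\beta]\times[0,\bar g]\times[\underline c,\bar c]$$
have non-empty interior, with $0\le\underline\beta<\bar\beta<1$ and $\underline c>1$. Start the filter in $[\underline\mu,\infty)$. With $y^-=\max(-y,0)$, the stability condition is

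$$\sup_{\mathbf y}\int\Lambda(y)^4f(y\mid\mathbf y)\,dy<1,\qquad \Lambda(y)=\max\{\bar\beta,\ \bar g\exp(-\underline\mu)\,y^--\underline\beta\}. \tag{4}$$

This limits the frequency of crashes. At the S&P 500 estimates in PZC's Table 7, $\beta=0.99$, $g\approx0.14$ and $\exp(\mu)\approx0.55$. For these values $\Lambda(y)=0.99$ unless the daily return is below about $-7.6\%$.

**Proposition 1.** *Let Assumption 1 and (4) hold, and let $f>0$.*

*(i) Model (2) satisfies Assumption 2.*

*(ii) If $g^*>0$, then $\Gamma(h)=0$ if and only if $h_\mu=h_\beta=h_g=0$.*

*(iii) Let $\mathcal D_j=y_j\,\partial/\partial y_j$, and fix $k\ge2$ and $\kappa\ge0$. Suppose that $f$ is $k$ times continuously differentiable in every finite set of its arguments. Suppose also that, for $1\le i\le k$ and all $j_1,\dots,j_i\le0$,*
$$|\mathcal D_{j_1}\cdots\mathcal D_{j_i}\log f(y_0\mid y_{-1},\dots)|\le K(1+|y_0|)^{\kappa i},\qquad \sup_{\mathbf y}\int|y|^{(\kappa+1)k+1}f(y\mid\mathbf y)\,dy<\infty .$$
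*Then $M\in C^{k-1}(\Theta)$.*

An interior minimizer has $g^*>0$. So under the hypotheses of the proposition and Assumption 3, the PZC estimator of this model has exact rate $T^{1/3}$. Under Assumption 4, Theorem 4 applies to each of $\mu$, $\beta$ and $g$. Indeed, if $w$ is the corresponding coordinate vector and $h=D^{-1}w$, then $w^\top h>0$, so $\Gamma(h)>0$ and hence $h^\top A^*h>0$.

Part (iii) covers scale models whose log-volatility is bounded and has bounded $\mathcal D$-derivatives. Student $t$ innovations with more than four degrees of freedom allow $\kappa=0$ and $k=3$, which gives $M\in C^2$. Normal innovations allow $\kappa=2$ and every $k$.

It remains to show that Assumption 3 can hold. Consider a log-GARCH process with bounded news impact:

$$Y_t=\exp(s_t)\eta_t,\qquad s_{t+1}=\beta_0s_t+\gamma_0\chi(Y_t),\qquad\chi(y)=\frac{y^2}{1+y^2},\qquad\eta_t\sim iid\ N(0,1). \tag{5}$$

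Let $-\exp(\mu_0)$ and $-c_0\exp(\mu_0)$ be the VaR and ES of $\eta_t$.

**Proposition 2.** *Let $\mu_0$, $\beta_0$ and $c_0$ be interior to their intervals in $\Theta$, and let $\bar g$ be small enough. For all sufficiently small $\gamma_0>0$, model (2) fitted to (5) satisfies Assumptions 1–3, with $g^*>0$ and $M\in C^\infty(\Theta)$.*

For this process the PZC estimator converges at rate exactly $T^{1/3}$. For any $\eta>0$, a suitable kernel and bandwidth make $\tilde\theta_T$ asymptotically normal at a rate faster than $T^{1/2-\eta}$.

## 5 Conclusion

When a score-driven ES and VaR model with a violation indicator approximates smoothly distributed data, loss minimization has a cube-root limit, and root-$T$ standard errors are of the wrong order. A single smoothed Newton step restores normal inference and most of the lost rate.

The results have limits. Our uniform tail bound and geometric mixing condition are stronger than their counterparts in PZC. In particular, the bound excludes GARCH data with unbounded volatility, for which their theorem still covers smooth, correctly specified models. We do not treat data generated by the discontinuous recursion itself. We have also not studied finite-sample accuracy or the data-driven choice of $b_T$.

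## Appendix A: Proofs

The constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line. We write $\|\cdot\|_k$ for the $L^k$ norm, $B_t=B(Y_t)$, $\Lambda_t=\Lambda(Y_t)$ and $E_t=E[\,\cdot\mid\mathcal F_t]$. Suprema are taken in outer probability where necessary. We use the following published results.

**(T1)** (Berbee 1979; Davydov 1968.) Let $X_1,\dots,X_N$ depend on successive stretches of the data separated by at least $n$ dates. Under Assumption 1(A), their joint law is within $CN\lambda^n$ in total variation of the product of the marginals. Also $|\mathrm{Cov}(X_1,X_2)|\le C\lambda^n\|X_1\|_4\|X_2\|_4$.

**(T2)** (van der Vaart and Wellner 1996, Theorem 2.14.2.) For i.i.d. data and a class with envelope $F$ and $L^2$ bracketing numbers $N_{[\,]}$, the expected supremum of the empirical process is at most
$$C\|F\|_2\int_0^1\{1+\log N_{[\,]}(\eta\|F\|_2)\}^{1/2}d\eta .$$

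**(T3)** (Ibid., Theorem 2.11.23.) Consider classes $\{F_{N,h}:|h|\le R\}$ whose envelopes have bounded second moments and satisfy Lindeberg's condition. Suppose that, whenever $\eta_N\to0$, both $\sup_{|h-h'|\le\eta_N}\|F_{N,h}-F_{N,h'}\|_2$ and the bracketing entropy integral over $(0,\eta_N)$ tend to zero. Then the i.i.d. empirical processes are asymptotically equicontinuous in $h$.

**(T4)** (Ibid., Theorem 3.2.2.) Suppose $Z_T\to_dZ$ uniformly on compact sets, where $Z$ is continuous with a unique minimizer. Then any $O_p(1)$ sequence that minimizes $Z_T$ up to $o_p(1)$ converges in law to that minimizer.

**(T5)** (Kim and Pollard 1990, Lemma 2.6.) A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments between distinct points have positive variance, almost surely has at most one minimizer.

### A.1 Stability of the filter

**Lemma 1.** *Fix a date $s$ and any past, and draw $Y_s,Y_{s+1},\dots$ from $f$. Let $z_t$ be a reference filter with parameter $\theta$ and date-$s$ state $z_s$. Fix $r_s\ge0$ and $0\le\delta\le C$. There are variables $r_t$, determined by these inputs and $Y_s,\dots,Y_{t-1}$, with the following property. Every filter with parameter within $\delta$ of $\theta$, and date-$s$ state within $r_s$ of $z_s$, stays within $r_t$ of $z_t$. Its loss stays within $\Delta_t=B_t(r_t+\delta)$ of the reference loss. For $k\in\{1,2,4\}$,*

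$$E_{s-1}[r_t^k+\Delta_t^k]\le C\lambda^{t-s}(r_s+r_s^k)+C\delta(1+|z_s|^k). \tag{A.1}$$

**Proof.** Let $\zeta(y)=\log(1+|y|)$, so that $\zeta\circ v$ is $K$-Lipschitz. Define

$$\mathcal A_t=\{Y_t<0,\ |\zeta(Y_t)-\zeta(v(z_t))|\le Kr_t\},\qquad r_{t+1}=\Lambda_tr_t+B_t\mathbf 1_{\mathcal A_t}+\delta B_t(1+|z_t|).$$

Suppose $|z'-z_t|\le r_t$ and $|\theta'-\theta|\le\delta$. If the two states have the same indicator, their images under parameter $\theta'$ differ by at most $\Lambda_tr_t$. If not, then $Y_t=v(z'')$ for some $z''$ on the segment joining them, so $\mathcal A_t$ occurs. Changing branch at $z''$ then adds at most $B_t$. Changing $\theta'$ to $\theta$ at $z_t$ adds at most $\delta B_t(1+|z_t|)$. The pathwise claims follow by induction.

The tail bound on $f$ gives

$$E_{t-1}[B_t^4\mathbf 1_{\mathcal A_t}]\le C\int_{\mathcal A_t}\frac{dy}{(1+|y|)^{1+\epsilon}}\le C_0\min(r_t,1). \tag{A.2}$$

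Since $B_t\ge1$, the same bound holds for lower powers of $B_t$. Also $|z_{t+1}|\le\Lambda_t|z_t|+B_t$, so $E_{s-1}|z_t|^k\le C(1+|z_s|^k)$.

Write $r=r_t$ and fix $\rho'\in(\rho,1)$. We claim that, for a large enough constant $A$ and all $r\ge0$,

$$E_{t-1}[\mathbf 1_{\mathcal A_t^c}\exp(-A\Lambda_tr)]\ge\exp(-A\rho'r). \tag{A.3}$$

Choose $r_0>0$ with $C_0r_0\le1/2$ and $\rho/(1-C_0r_0)<\rho'$. For $r\le r_0$, Jensen's inequality on $\mathcal A_t^c$ bounds the left side below by
$$\exp\{-2C_0r-A\rho r/(1-C_0r_0)\}.$$
For $r>r_0$, restricting to $Y_t>0$ bounds it below by $\epsilon\exp(-A\rho r)$. Both bounds imply (A.3) for large $A$.

Let $V(r)=1-\exp(-Ar)+\eta r$. By (A.2) and (A.3),

$$V(r)-E_{t-1}V(\Lambda_tr+B_t\mathbf 1_{\mathcal A_t})\ge\{\exp(-A\rho'r)-\exp(-Ar)\}-\eta C_0\min(r,1)+\eta(1-\rho)r .$$

Put $r_1=2C_0/(1-\rho)$. For $r\ge r_1$ the right side is at least $\eta(1-\rho)r/2$. The same is true for $r<r_1$ once $\eta>0$ satisfies $\eta C_0\le A(1-\rho')\exp(-Ar_1)$. Now $V$ is Lipschitz and $\eta r\le V(r)\le(A+\eta)r$. Therefore

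$$E_{t-1}V(r_{t+1})\le\lambda V(r_t)+C\delta(1+|z_t|).$$

Iterating proves the bound on $r_t$ for $k=1$. For $k=2,4$, Minkowski's inequality, convexity and (A.2) give
$$E_{t-1}r_{t+1}^k\le\rho r_t^k+Cr_t+C\delta^k(1+|z_t|^k).$$
Iterate again, using the case $k=1$. The bound on $\Delta_t$ follows from $E_{t-1}B_t^4\le C$. ∎

We record some consequences. Let $\bar z_t$ be the stationary solution of $\bar z_{t+1}=\Lambda_t\bar z_t+B_t$, and let $\bar\ell_t=B_t(1+\bar z_t)$. Both have finite fourth moments. They dominate the state and the loss of every filter started at the origin.

Apply Lemma 1 with $\delta=0$ and $r_s=\bar z_s$. It shows that states and losses converge geometrically in $L^4$, and hence almost surely, as the starting date recedes. The limit solves (1) because ties $Y_t=v(z_t)$ have probability zero. Uniformly in $\theta$,

$$\|\ell_t^s(\theta)-\ell_t(\theta)\|_4\le C\lambda^{t-s}. \tag{A.4}$$

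Next take $r_s=0$ and $|z_s|\le\bar z_s$. For $s\le u\le t$ and $k\in\{1,2,4\}$,

$$E[r_t^k+\Delta_t^k]\le C\delta,\qquad E[\Delta_u\Delta_t]\le C(\lambda^{t-u}\delta+\delta^{3/2}). \tag{A.5}$$

For the second bound with $u<t$, apply (A.1) from date $u+1$ and use the Cauchy–Schwarz inequality. Letting $s\to-\infty$ transfers (A.5) to the differences between stationary states, and between stationary losses, at parameters within $\delta$ of each other. In particular $M$ is Lipschitz.

### A.2 Linear functionals of the loss

From now on $n=\lceil(\log T)^2\rceil$, so $\lambda^n$ is smaller than any power of $1/T$. Let $\nu$ be a signed measure on $\Theta$ with total mass zero, total variation at most $C$, and support of diameter at most $C\delta$. Put

$$\xi_t=\int\ell_t(\theta)\,\nu(d\theta),\qquad\omega^2=\omega^2(\nu)=\sum_{j\in\mathbb Z}\mathrm{Cov}(\xi_0,\xi_j).$$

**Lemma 2.** *We have $E\xi_0^4\le C\delta$ and $|\mathrm{Cov}(\xi_0,\xi_j)|\le C\delta\lambda^{|j|}$. Consequently $|\mathrm{Var}(\sum_{t=1}^N\xi_t)-N\omega^2|\le C\delta$ for every $N$.*

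*Let $\nu$ and $\delta$ depend on $T$, with $\delta$ at least a fixed power of $1/T$ and $n^6\delta^4/(T\omega^{10})\to0$. Then the centred sums of $\xi_t$ over $m$ consecutive batches of length $T/m$, divided by $\omega\sqrt{T/m}$, converge to independent standard normal variables.*

**Proof.** Since $\nu$ has mass zero, (A.5) gives the moment bound and $|\mathrm{Cov}(\xi_0,\xi_j)|\le C(\lambda^j\delta+\delta^{3/2})$ for $j\ge0$. Restarting the filters in $\xi_j$ at date $\lceil j/2\rceil$, and using (A.4) and (T1), gives the second bound $C\lambda^j$. The covariance claim follows because $\min(\delta^{3/2},\lambda^j)\le\delta\lambda^{j/3}$.

For the limit theorem, replace $\ell_t$ by $\ell_t^{t-n}$. By (A.4) this changes any partial sum by $O(T\lambda^n)$ in $L^4$. Split each batch into stretches of length $N=\lceil n^2\delta/\omega^2\rceil$, separated by gaps of length $2n$. Note that $\omega^2\le C\delta$, so $N\ge n^2/C$.

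The gaps and leftover dates contribute variance $O(Tn\delta/N+N\delta)=o(T\omega^2)$. By (T1) the stretches may be taken independent. Each has variance $N\omega^2(1+o(1))$ and fourth moment $O(N^4\delta)$. The Lyapunov ratio is therefore
$$O\{N^3\delta/(T\omega^4)\}=O\{n^6\delta^4/(T\omega^{10})\}\to0.\qquad∎$$

**Lemma 3.** *Let $\theta^*$ be interior. Let $\nu_0$ be a compactly supported finite signed measure on $\mathbb R^p$ with mass zero, and let $\nu_\delta$ be its image under $h\mapsto\theta^*+\delta h$. As $\delta\to0$,*

$$\delta^{-1}\omega^2(\nu_\delta)\to-\tfrac12\iint\Gamma(h-h')\,\nu_0(dh)\,\nu_0(dh').$$

**Proof.** By polarization and dominated convergence, it suffices to treat $\xi_t=\ell_t(\theta_1)-\ell_t(\theta_2)$ with $\theta_i=\theta^*+\delta h_i$. We must show that $\omega^2/\delta\to\Gamma(h)$, where $h=h_1-h_2$.

*Step 1: a finite horizon.* Fix $N$. Start two filters, with parameters $\theta_1$ and $\theta_2$, from the common state $z_1(\theta^*)$ at date 1. Let $S$ be the difference of their total losses over dates $1,\dots,N$.

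By (A.5), $r_1=|z_1(\theta_i)-z_1(\theta^*)|$ satisfies $E(r_1+r_1^2)\le C\delta$. Lemma 1, with no change of parameter, then gives $\|S-\sum_{t=1}^N\xi_t\|_2\le C\sqrt\delta$, with $C$ independent of $N$. Together with Lemma 2 and $|E\xi_t|\le C\delta$, this yields

$$\limsup_{\delta\to0}\Big|\frac{\omega^2}{\delta}-\frac{ES^2}{N\delta}\Big|\le\frac{C}{\sqrt N}. \tag{A.6}$$

*Step 2: the first disagreement.* Let $\tau$ be the first date at which the two indicators differ. For $t\le\tau$ the states differ by at most $C\delta\bar r_t$, where $\bar r_1=0$ and $\bar r_{t+1}=\Lambda_t\bar r_t+B_t(1+\bar z_t)$. These variables have finite fourth moments. Hence $E[S^2\mathbf 1\{\tau>N\}]=O(\delta^2)$. As in (A.2), we also have $P(\tau=s\mid\mathcal F_{s-1})\le C\delta\bar r_s$.

Fix $s\le N$ and a truncation level $R$. Almost surely the stationary filter at $\theta^*$ has no ties. For small $\delta$, both filters therefore share its indicators before date $s$. Then $\tau=s$ exactly when $Y_s$ lies between their two VaR forecasts. This interval shrinks to $v_s$ and has length $\delta|\dot v_s^{[1]\top}h|+o(\delta)$. Here $\dot v_s^{[1]}$ is computed from the derivative recursion started at $\dot z_1=0$.

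Let $\delta\to0$ with $Y_s=y$ in that interval. The loss differences up to date $s$ tend to zero. The two states at date $s+1$ approach $\Psi_0(z_s,v_s;\theta^*)$ and $\Psi_1(z_s,v_s;\theta^*)$, in one order or the other. For Lebesgue-almost every continuation $(y_{s+1},\dots,y_N)$, neither limiting filter has a tie. So $S^2\to J_{s,N-s}^2$, where $J_{s,j}$ is the sum of the first $j$ terms of (3), shifted to date $s$.

The density of the continuation is continuous in $y$, and so converges in $L^1$ by Scheffé's lemma. Thus, almost surely,

$$\delta^{-1}E_{s-1}[\mathbf 1\{\tau=s\}\min(S^2,R)]\to f_s(v_s)\,|\dot v_s^{[1]\top}h|\;\tilde E\min(J_{s,N-s}^2,R).$$

The left side is at most $CR\bar r_s$, so we may take expectations. By (A.5), $ES^4\le C_N\delta$, so truncation changes $ES^2/\delta$ by at most $C_N/R$. Letting $R\to\infty$ gives

$$\lim_{\delta\to0}\delta^{-1}ES^2=\sum_{s=1}^NE\big[f_s(v_s)\,|\dot v_s^{[1]\top}h|\,\tilde EJ_{s,N-s}^2\big]. \tag{A.7}$$

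*Step 3: a long horizon.* Lemma 1 holds for every past, including one that ends with $Y_s=v_s$. It shows that the $j$th term of the series in (3), shifted to date $s$, has conditional $L^2$ norm at most $C\lambda^jB(v_s)$. Moreover $f_s(v_s)B(v_s)^2|\nabla v(z_s)|\le C$.

Assumption 2 gives $E\|\dot z_s\|<\infty$, and shows that starting the derivative recursion at zero changes $\dot z_s$ by $O(\rho^s)$ in $L^1$. So $\Gamma$ is finite, and the $s$th term of (A.7) is $\Gamma(h)+O(\lambda^s+\lambda^{N-s})$. Insert this in (A.6) and let $N\to\infty$. ∎

### A.3 Uniform bounds

The bound (A.4) holds for each $\theta$ separately. The jumps prevent us from simply putting a supremum inside the norm, so a further argument is needed.

Partition time into blocks $\{(j-1)n+1,\dots,jn\}$. For $t$ in block $j$, let $\ell_t^\circ(\theta)$ be the loss of the filter started at the first date of block $j-1$. Sort the complete blocks with $j\ge2$ into three classes according to $j$ modulo 3. Let $S_i(\theta)$ be the sum of $\ell_t^\circ(\theta)-E\ell_t^\circ(\theta)$ over class $i$. By (T1), treating the blocks of one class as i.i.d. changes the probability of any event concerning that class by $o(1)$.

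**Lemma 4.** *(i) Uniformly on $\Theta$,*
$$TL_T=TM+S_1+S_2+S_3+o_p(T^{1/3}).$$

*(ii) With i.i.d. blocks, for every $\theta_0\in\Theta$ and $\delta\le C$,*
$$E\sup_{|\theta-\theta_0|\le\delta}|S_i(\theta)-S_i(\theta_0)|\le C\{T(\delta+n\delta^{3/2})\}^{1/2}.$$

**Proof.** (i) The first block and any incomplete last block contribute $O_p(n)$, using the envelope $\bar\ell_t$. By (A.4), $E\ell_t^\circ=M+O(\lambda^n)$. It remains to compare $\ell_t^1$ with $\ell_t^\circ$ on the other blocks.

Cover $\Theta$ by $O(T^p)$ balls of radius $1/T$. For each ball and block, apply Lemma 1 to the restarted filter at the centre of the ball, with $\delta=1/T$ and initial radius $r_s=T$. Then $E\Delta_t\le C/T$ within the block.

Since $E\bar\ell_t^4<\infty$, the event $\max_{t\le T}\bar\ell_t\le T^{0.3}$ has probability tending to one. On this event $\bar z_t\le T$, and so throughout the ball
$$|\ell_t^1(\theta)-\ell_t^\circ(\theta)|\le2\min(\Delta_t,T^{0.3}).$$

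Let $X$ be the sum of $\min(\Delta_t,T^{0.3})$ over one class. Its block sums lie in $[0,nT^{0.3}]$, and $EX\le C$. With independent blocks, the inequality $\exp(x)\le1+2x$ on $[0,1]$ gives $E\exp\{X/(nT^{0.3})\}\le C$. A union bound shows that the maximum of $X$ over the balls is $O_p(nT^{0.3}\log T)=o_p(T^{1/3})$.

(ii) For $\eta\le1$, cover the ball by $O(\eta^{-p})$ balls of radius $\eta\delta$. On each, Lemma 1 with $r_s=0$ brackets the block sum by its value at the centre plus or minus $\sum\Delta_t$. By (A.5),

$$E\Big(\sum_{t\in\text{block}}\Delta_t\Big)^2\le C\eta\,n(\delta+n\delta^{3/2}). \tag{A.8}$$

Taking $\eta=1$ gives an envelope, which we enlarge by the constant $\{n(\delta+n\delta^{3/2})\}^{1/2}$. The entropy integral in (T2) is then bounded. There are at most $T/n$ blocks, and the claim follows. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 1.** The stationary solution and the Lipschitz property were obtained in Section A.1. For fixed $\theta_0$, $S_i(\theta_0)=O_p(\sqrt{Tn})$. Lemma 4 with $\delta=\mathrm{diam}\,\Theta$ now gives $\sup_\Theta|L_T-M|\to_p0$. A unique minimizer of a continuous function on a compact set is well separated, so $\hat\theta_T\to_p\theta^*$. ∎

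**Proof of Theorem 2.** *Rate.* Assumption 3 and compactness give $M(\theta)-M(\theta^*)\ge|\theta-\theta^*|^2/C$ on $\Theta$. Suppose that $2^{j-1}<T^{1/3}|\hat\theta_T-\theta^*|\le2^j$ with $j\ge1$. By Lemma 4(i), outside a single event of probability $o(1)$, some class satisfies

$$\sup_{|\theta-\theta^*|\le2^jT^{-1/3}}|S_i(\theta)-S_i(\theta^*)|\ge4^jT^{1/3}/C .$$

With i.i.d. blocks, Lemma 4(ii) bounds the probability of this by
$$C4^{-j}(2^j+2^{3j/2}nT^{-1/6})^{1/2}\le C2^{-j}.$$
Sum over $j\ge j_0$, and apply (T1) once to the union for each class. This gives $T^{1/3}(\hat\theta_T-\theta^*)=O_p(1)$.

*Local convergence.* Put $\delta=T^{-1/3}$ and $Z_T(h)=T^{2/3}\{L_T(\theta^*+\delta h)-L_T(\theta^*)\}$. By Lemma 4(i) and Assumption 3, uniformly on compact sets,

$$Z_T(h)=\tfrac12h^\top Dh+(T\delta)^{-1/2}\sum_{i=1}^3\{S_i(\theta^*+\delta h)-S_i(\theta^*)\}+o_p(1).$$

Apply (T3) to the block functions $(n\delta)^{-1/2}\sum_t\{\ell_t^\circ(\theta^*+\delta h)-\ell_t^\circ(\theta^*)\}$. Since $n\sqrt\delta\to0$, (A.8) shows that a ball of radius $\eta$ in $h$ lies in a bracket of size $C\sqrt\eta$. The envelope has bounded second moment. Its fourth moment is $O(n^2/\delta)=o(T/n)$, which implies Lindeberg's condition. So each of the three terms is asymptotically equicontinuous.

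For finite-dimensional limits, (A.4) lets us replace $\ell_t^1$ by $\ell_t$ in $Z_T$. A linear combination of the centred coordinates is then $(T\delta)^{-1/2}\sum_t(\xi_t-E\xi_t)$ for a discrete measure $\nu_\delta$. By Lemma 3, $\omega^2/\delta$ tends to the variance of the same combination of $W$. If this limit is positive, Lemma 2 applies because $n^6/(T\delta)\to0$. If it is zero, use Chebyshev's inequality. Hence $W$ exists as described, and $Z_T\to_dZ$ uniformly on compact sets.

*The minimizer.* Since $\Gamma$ is homogeneous of degree one, $E\sup_{|h|\le2^j}|W(h)|=C2^{j/2}$. By the Borel–Cantelli lemma, $Z(h)\to\infty$ as $|h|\to\infty$, so a minimizer exists.

The function $\Gamma$ is a seminorm, and $W$ is constant along its null space $\mathcal N$. Write $h=h'+h''$, with $h''\in\mathcal N$ and $h'$ in the $D$-orthogonal complement of $\mathcal N$. Then $Z(h)=Z(h')+\frac12h''^\top Dh''$. All minimizers therefore lie in that complement, where (T5) gives uniqueness. Now (T4) gives the limit law.

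Finally, if $\Gamma(h)>0$, then $u\mapsto W(uh)$ is a non-degenerate Brownian motion. Almost surely $Z(uh)<0=Z(0)$ for some small $u>0$, so $\hat h\ne0$. ∎

**Proof of Theorems 3 and 4.** Write $b=b_T$, and let $\tilde M$ be $M$ smoothed in the same way as $L_T$. Let $L_{T,j}$ be the average loss in batch $j$. The case $m=1$ is the full sample.

By Lemma 2 and (A.4), for $|\theta-\theta^*|\le2b$,
$$E|(L_{T,j}-M)(\theta)-(L_{T,j}-M)(\theta^*)|\le C\sqrt{b/T}.$$
Derivatives of $\varphi$ are bounded and integrate to zero. Integrating the last bound over $\theta$ therefore gives, for $i=1,2$,

$$\sup_{|\theta-\theta^*|\le b}\|\nabla^i(\tilde L_{T,j}-\tilde M)(\theta)\|=O_p(b^{1/2-i}T^{-1/2}).$$

By Assumption 4, $\nabla\tilde M(\theta^*)=O(b^q)=o(T^{-1/2})$. Also $\nabla^2\tilde M=\nabla^2M+O(b^{q-1})$ near $\theta^*$, and $b^{q-1}=o(T^{-1/3})$.

Theorem 2 gives $\hat\theta_T-\theta^*=O_p(T^{-1/3})$. Hence $\hat D_T$, and $\nabla^2\tilde L_{T,j}$ along the segment from $\theta^*$ to $\hat\theta_T$, equal $D+O_p(T^{-1/4})$. Moreover $\nabla\tilde L_{T,j}(\theta^*)=O_p(T^{-5/12})$. Expanding $\nabla\tilde L_{T,j}(\hat\theta_T)$ around $\theta^*$ yields

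$$\tilde\theta_{T,j}-\theta^*=-D^{-1}\nabla\tilde L_{T,j}(\theta^*)+O_p(T^{-7/12}). \tag{A.9}$$

For a unit vector $w$, which may depend on $T$, let $\nu$ be the image of $w^\top\nabla\varphi(u)\,du$ under $u\mapsto\theta^*+bu$. By (A.4), $w^\top\nabla\tilde L_{T,j}(\theta^*)$ is the batch average of $-\xi_t/b$, up to an $L^2$ error $O\{1/(Tb)\}=o(T^{-1/2})$. The mean of $-\xi_t/b$ is $w^\top\nabla\tilde M(\theta^*)=o(T^{-1/2})$. Lemma 2 with $\delta=b$ gives
$$(w^\top A_Tw)^{1/2}=\omega/b+o(1).$$

If $w^\top A_Tw$ is bounded away from zero, then $n^6b^4/(T\omega^{10})=O(n^6T^{6a-1})\to0$. The normalized batch averages are then asymptotically independent and standard normal. With (A.9), this proves Theorem 4, on taking the direction proportional to $D^{-1}w$. It also proves Theorem 3(i), by the Cramér–Wold device with directions proportional to $A_T^{-1/2}w$.

For part (ii), fix $w$. Lemma 3 gives

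$$b\,w^\top A_Tw\to-\tfrac12\iint\Gamma(u-u')\,\{w^\top\nabla\varphi(u)\}\{w^\top\nabla\varphi(u')\}\,du\,du'.$$

For a unit vector $x$, the image of $w^\top\nabla\varphi(u)\,du$ under $u\mapsto x^\top u$ has density $(x^\top w)\varphi_1'$. Integration by parts gives
$$-\tfrac12\iint|s-s'|\,\varphi_1'(s)\varphi_1'(s')\,ds\,ds'=\int\varphi_1^2 .$$
Taking $x=\dot v_0/|\dot v_0|$ in (3) identifies the limit as $w^\top A^*w$. Normality follows as above when this is positive, and from Chebyshev's inequality when it is zero.

For part (iii), the hypothesis and $\int u\,\nabla\varphi(u)^\top du=-I$ give $\|\xi_t/b+w^\top\dot\ell_t\|_2=O(b^\eta)$. Use this for lags up to $n$, and Lemma 2 for longer lags. We obtain
$$\omega^2/b^2=w^\top Aw+O(nb^\eta+\lambda^n/b)\to w^\top Aw .$$
The limit law follows as in part (ii). ∎

## Appendix B: Derivations for the one-factor GAS model

In model (2) the loss is

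$$\ell(y,x;\theta)=\frac1c\Big\{1+\frac1\alpha\big(-y\exp(-x)-1\big)^+\Big\}+\log c+x-1 . \tag{B.1}$$

We use the following interpolation inequality (Nirenberg 1959). On a box, a function $F$ with bounded weak derivatives up to order $k$ lies in $C^{k-1}$, and

$$\|F\|_{C^{k-1}}\le C\|F\|_\infty^{1/k}\|F\|_{W^{k,\infty}}^{1-1/k}. \tag{B.2}$$

**Proof of Proposition 1.** (i) Take $\mathcal Z=[\underline\mu,\infty)$, with the origin moved to the starting value. The branches are $\Psi_0=\mu+\beta(x-\mu)$ and $\Psi_1=\Psi_0+gy^-\exp(-x)$. Their slopes in $x$ are bounded in absolute value by the function $\Lambda$ in (4), which equals $\bar\beta$ for $y>0$. The jump is $g$. The remaining bounds follow from (B.1) and $\exp(-x)\le\exp(-\underline\mu)$.

(ii) We first show that $\Omega>0$. The two filters in (3) start $g^*$ apart. The event that $Y_1,\dots,Y_N$ are all positive has probability at least $\epsilon^N$. On it neither filter has a violation, so by (B.1) the first $N$ terms of $J$ sum to
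$$g^*\sum_{t=0}^{N-1}(\beta^*)^t\ge g^*.$$
By Lemma 1, the remaining terms have conditional mean absolute sum at most $Cg^*(\beta^*)^N$. Taking $N$ large shows that $\tilde EJ^2>0$.

Hence $\Gamma(h)=0$ if and only if $\dot x_t^\top h=0$ almost surely. The derivative recursion is

$$\dot x_{t+1}^\top h=(\beta^*-g^*R_tI_t)\,\dot x_t^\top h+(1-\beta^*)h_\mu+(x_t-\mu^*)h_\beta+R_tI_th_g .$$

So $\Gamma(h)=0$ exactly when the last three terms sum to zero almost surely. Given the past, $R_tI_t$ is non-degenerate, which forces $h_g=0$. Since $g^*>0$, $x_t$ is not constant, which forces $h_\beta=0$ and then $h_\mu=0$.

(iii) For an integer $N\ge1$ let $M_N(\theta)=E\ell_0^{-N}(\theta)$. Condition on the returns before date $-N$. Substitute $u_s=y_s\exp(-x_s)$ successively for $s=-N,\dots,0$. A violation is now the event $u_s\le-1$, which does not involve $\theta$, and

$$x_{s+1}=\mu+\beta(x_s-\mu)+g|u_s|\mathbf 1\{u_s\le-1\}.$$

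The vector $u$ has density

$$p_\theta(u)=\prod_{s=-N}^0\exp(x_s)\,f\big(u_s\exp(x_s)\mid u_{s-1}\exp(x_{s-1}),\dots\big).$$

For fixed $u$, both $p_\theta(u)$ and the loss (B.1) are $k$ times continuously differentiable in $\theta$.

Put $\bar y=1+\max_s|u_s\exp(x_s)|$. Because $x_s\ge\underline\mu$, we have $|u_s|\le C\bar y$. Thus $x_s$, the loss, and their derivatives up to order $k$ are $O(\bar y)$. Differentiation in $\theta$ acts on a function of the returns as $\sum_s(\partial_\theta x_s)\mathcal D_s$. A derivative of order $i$ of $\log p_\theta$ is therefore $O(N^{i+1}\bar y^{(\kappa+1)i})$.

It follows that every derivative of order at most $k$ of the product of the loss and $p_\theta$ is
$$O(N^{2k}\bar y^{(\kappa+1)k+1})\,p_\theta(u).$$
Its absolute integral is $O(N^{2k+1})$, uniformly in $\theta$ and in the conditioning past. By Fubini's theorem, the integrals of these derivatives give the weak derivatives of $M_N$. Hence $\|M_N\|_{W^{k,\infty}}\le CN^{2k+1}$.

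By (A.4), $\|M_{N+1}-M_N\|_\infty\le C\lambda^N$. So (B.2) makes these differences summable in $C^{k-1}$, and their sum is $M-M_1$. ∎

**Proof of Proposition 2.** *Step 1: Assumptions 1 and 2.* For small $\gamma_0$, the map $s\mapsto\beta_0s+\gamma_0\chi(\exp(s)\eta)$ is a contraction uniformly in $\eta$. So (5) has a stationary solution, with
$$s_t=\gamma_0\sum_{j\ge0}\beta_0^j\chi(Y_{t-1-j})\in[0,\gamma_0/(1-\beta_0)].$$
This gives Assumption 1(B).

Starting from two different pasts, couple successive returns maximally. Then $P(Y_t\ne Y_t')\le CE|s_t-s_t'|$, and so
$$E|s_{t+1}-s_{t+1}'|\le(\beta_0+C\gamma_0)E|s_t-s_t'|.$$
For small $\gamma_0$, the laws of $(Y_N,Y_{N+1},\dots)$ given any two pasts at date 0 are thus within $C\lambda^N$ in total variation. This gives Assumption 1(A). Condition (4) holds for small $\bar g$. All constants are uniform in small $\gamma_0\ge0$.

*Step 2: joint smoothness.* Write $M(\theta,\gamma_0)$ for the expected loss. Every mixed derivative of $\log f$ in the $\mathcal D_j$ and $\gamma_0$ is $O(1+y_0^2)$, with a constant depending only on its order. Repeat the proof of Proposition 1(iii) with $\gamma_0$ as an extra parameter and the returns before date $-N$ fixed at zero.

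This version of $M_N$ is still within $C\lambda^N$ of $M$. To see this, restart the filter at date $-\lceil N/2\rceil$, and use Lemma 1 and the total variation bound of Step 1. Hence $M(\theta,\gamma_0)$ is infinitely differentiable, up to the boundaries $g=0$ and $\gamma_0=0$.

*Step 3: a local expansion.* Let $G(x,c)$ be the expectation of (B.1) at $y=\eta_0$. Then
$$M(\theta,\gamma_0)=E[G(x_0-s_0,c)+s_0].$$
The function $G$ has bounded third derivatives on the relevant range. It is uniquely minimized at $(\mu_0,c_0)$ by Fissler and Ziegel (2016), and its Hessian $Q$ there is positive definite by PZC's Appendix B.1.

Put $\mathcal E(\theta,\gamma_0)=M(\theta,\gamma_0)-M((\mu_0,\beta,0,c_0),\gamma_0)$. The subtracted term does not depend on $\beta$. Write
$$w=(\mu-\mu_0,\ g,\ c-c_0)=\gamma_0u,\qquad \psi(y)=|y|\exp(-\mu_0)\mathbf 1\{y\le-\exp(\mu_0)\}.$$
For fixed $(u,\beta)$ and $\gamma_0\to0$, dominated convergence shows that $(x_0-s_0-\mu_0)/\gamma_0$ tends in $L^3$ to

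$$X=u_1+u_2\sum_{j\ge0}\beta^j\psi(\eta_{-1-j})-\sum_{j\ge0}\beta_0^j\chi(\eta_{-1-j}).$$

By Taylor's theorem, $\gamma_0^{-2}\mathcal E$ converges to $H(u,\beta)-H(0,\beta)$, where $H(0,\beta)$ is constant and

$$H(u,\beta)=\tfrac12(EX,u_3)\,Q\,(EX,u_3)^\top+\tfrac12Q_{11}\mathrm{Var}X .$$

By Step 2 and Taylor's formula in $\gamma_0$, the convergence also holds for first and second derivatives, uniformly on compact sets.

Let $V_\psi$ and $V_\chi$ be the variances of $\psi(\eta_0)$ and $\chi(\eta_0)$, and let $V_{\psi\chi}$ be their covariance. By symmetry, $V_{\psi\chi}$ is half the covariance of a non-constant increasing function of $|\eta_0|$ with a strictly increasing one. It is therefore positive. We have

$$\mathrm{Var}X=\frac{u_2^2V_\psi}{1-\beta^2}-\frac{2u_2V_{\psi\chi}}{1-\beta\beta_0}+\frac{V_\chi}{1-\beta_0^2}.$$

For each $\beta$, $H$ is a strictly convex quadratic in $u$, and its minimizer has $u_2>0$. The minimum value is a constant minus a positive multiple of

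$$\frac{1-\beta^2}{(1-\beta\beta_0)^2}=\frac1{1-\beta_0^2}\Big\{1-\Big(\frac{\beta-\beta_0}{1-\beta\beta_0}\Big)^2\Big\}.$$

So $H$ has a unique minimizer, at which $\beta=\beta_0$, $u_2>0$ and the Hessian is positive definite.

*Step 4: localization.* When $\gamma_0=0$, $\mathcal E$ is non-negative and vanishes only at $w=0$. The expansion of Step 3 without the $\chi$ term shows that its Hessian in $w$ is positive definite there, for every $\beta$. By compactness, $\mathcal E(\theta,0)\ge|w|^2/C$.

Step 2 gives $|\mathcal E(\theta,\gamma_0)-\mathcal E(\theta,0)|\le C\gamma_0|w|$. Every minimizer of $M(\cdot,\gamma_0)$ has $\mathcal E\le0$, and hence $|u|\le C$. By Step 3, all minimizers converge, in the coordinates $(u,\beta)$, to the minimizer of $H$. On a fixed neighbourhood of that point, $\gamma_0^{-2}\mathcal E$ has a positive definite Hessian for small $\gamma_0$. The minimizer is therefore unique, interior and non-degenerate, with $g^*>0$. ∎

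## References

Banerjee, M. and I.W. McKeague, 2007, Confidence sets for split points in decision trees, *Annals of Statistics*, 35, 543–574.

Bayer, S. and T. Dimitriadis, 2022, Regression-based expected shortfall backtesting, *Journal of Financial Econometrics*, 20, 437–471.

Berbee, H.C.P., 1979, *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Bühlmann, P. and B. Yu, 2002, Analyzing bagging, *Annals of Statistics*, 30, 927–961.

Cai, P., K.M. Tan and X. He, 2026, Estimation and inference for the joint autoregressive quantile-expected shortfall model, arXiv:2610.25730.

Catania, L. and A. Luati, 2023, Semiparametric modeling of multiple quantiles, *Journal of Econometrics*, 237(2B).

Creal, D., S.J. Koopman and A. Lucas, 2013, Generalized autoregressive score models with applications, *Journal of Applied Econometrics*, 28, 777–795.

Davydov, Yu.A., 1968, Convergence of distributions generated by stationary stochastic processes, *Theory of Probability and Its Applications*, 13, 691–696.

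Dimitriadis, T., T. Fissler and J. Ziegel, 2022, The efficiency gap, arXiv:2010.14146.

Fissler, T. and J.F. Ziegel, 2016, Higher order elicitability and Osband's principle, *Annals of Statistics*, 44, 1680–1707.

Horowitz, J.L., 1992, A smoothed maximum score estimator for the binary response model, *Econometrica*, 60, 505–531.

Ibragimov, R. and U.K. Müller, 2010, t-statistic based correlation and heterogeneity robust inference, *Journal of Business & Economic Statistics*, 28, 453–468.

Jun, S.J., J. Pinkse and Y. Wan, 2015, Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference, *Journal of Econometrics*, 187, 201–216.

Kim, J. and D. Pollard, 1990, Cube root asymptotics, *Annals of Statistics*, 18, 191–219.

Koo, B. and M.H. Seo, 2015, Structural-break models under mis-specification: Implications for forecasting, *Journal of Econometrics*, 188, 166–181.

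Livieri, G. and G. Palmari, 2026, Proper-score observation-driven filters, arXiv:2608.02828.

Nirenberg, L., 1959, On elliptic partial differential equations, *Annali della Scuola Normale Superiore di Pisa*, 13, 115–162.

Patton, A.J., J.F. Ziegel and R. Chen, 2017, Dynamic semiparametric models for Expected Shortfall (and Value-at-Risk), arXiv:1707.05108. Published in *Journal of Econometrics*, 211 (2019), 388–413. Our numbering refers to the 2017 version.

Rubinstein, R.Y., 1992, Sensitivity analysis of discrete event systems by the "push out" method, *Annals of Operations Research*, 39, 229–250.

Seo, M.H. and T. Otsu, 2018, Local M-estimation with discontinuous criterion for dependent and limited observations, *Annals of Statistics*, 46, 344–369.

Straumann, D. and T. Mikosch, 2006, Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach, *Annals of Statistics*, 34, 2449–2495.

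van der Vaart, A.W. and J.A. Wellner, 1996, *Weak Convergence and Empirical Processes*, Springer, New York.

Yu, P., 2019, Asymptotics for threshold regression under misspecification, working paper, University of Hong Kong.
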